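\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\uh{\widehat u}
\def\hl{h^{\rm loc}_G}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\out}{out}

\title{\bf Isoperimetric Thresholds for General Pairwise Comparison Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which comparison graphs allow all latent scores of a general pairwise comparison model to be estimated consistently. Let $h$ be the isoperimetric number of a graph on $n$ subjects. We construct an estimator with entrywise error $O(\log n/\sqrt h)$ on every graph and prove that this rate cannot be improved. Hence $h\gg(\log n)^2$ is the exact isoperimetric threshold for uniform consistency. Maximum likelihood misses it by a polynomial factor: already in the Bradley--Terry model, its threshold is $\sqrt n$ up to logarithms. We also prove a lower bound on each individual graph. It shows that small effective resistance does not suffice in the general model, and that on regular edge-transitive graphs our isoperimetric condition is necessary up to logarithms. On graphs that are locally well connected, it determines the minimax error up to logarithms.
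\end{abstract}

\section{Introduction}

Match results, preference surveys and graded ratings all record how one subject fares against another. A standard model gives each subject $i\in[n]$ a latent score $u_i$. It draws the outcome of a comparison between $i$ and $j$ from a density or mass function $f(\cdot\,;u_i-u_j)$. The comparisons form the edges of a graph $G$. An estimator is \emph{uniformly consistent} if its largest error over the subjects tends to zero as the network grows. Which graphs make this possible?

Most of what is known concerns the Bradley--Terry (BT) model, in which the outcome is binary and the link is logistic. Its maximum likelihood estimator (MLE) is uniformly consistent on complete graphs \citep{SY} and on sparse Erd\H{o}s--R\'enyi graphs \citep{HYTC,CGZ}. Bounds for general graphs involve the effective resistance \citep{HOS,Chen} or the spectral gap $\lambda_2$ of the unnormalized Laplacian \citep{LSR}. Recently, \citet{HLX} proved uniform consistency of the MLE whenever $\lambda_2\gg(\log n)^2$, and \citet{YM} proved the rate $(\log n)^{3/2}/\sqrt{\lambda_2}$.

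\citet{HXC} posed the question for a whole class of functions $f$, which allows ties, ordinal scales and continuous outcomes. They introduced two conditions on the graph. The first, \emph{asymptotic strong connectivity} (ASC), asks that the isoperimetric number $h_G$ grow faster than $\log n$ when the scores are bounded. The second, \emph{rapid expansion} (RE), adds up isoperimetric terms along chains of sets and can be much stronger. They proved that RE makes the MLE uniformly consistent. It remained open whether a condition on $h_G$ alone could do the same, and whether any isoperimetric condition is needed. The spectral results do not settle this even for BT, since $\lambda_2\le2h_G$ and the ratio can be polynomially small.

We answer both questions for scores of bounded dynamic range.
\begin{itemize}
\item \emph{Isoperimetry suffices.} An explicit estimator has entrywise error $O(\log n/\sqrt{h_G})$ on every graph. This covers every model of \citet{HXC} with finitely many outcomes, as well as the Gaussian cardinal model. The rate is optimal, including the logarithm. Thus ASC falls short by exactly one factor of $\log n$ in $h_G$.
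\item \emph{Maximum likelihood needs much more.} In the BT model the MLE can be inconsistent when $h_G$ is of order $\sqrt n$. The exponent $1/2$ is sharp.
\item \emph{Resistance does not suffice.} On every graph we bound the minimax error from below by a quantity that charges a flow for its length as well as its energy. A matching upper bound holds, up to logarithms, on locally well-connected graphs. For instance, on the three-dimensional torus the Gaussian model needs only slightly more than $\log n$ comparisons per adjacent pair. There are log-concave models arbitrarily close to BT in which every estimator needs about $n^{1/3}$.
\end{itemize}

The difficulty throughout is a second-order bias that accumulates along long paths, a network form of the incidental parameter problem of \citet{NS}. The likelihood equations pass information along electrical currents, which may follow such paths. Our estimator uses acyclic flows chosen by linear programming, and estimates each subject from the subjects downstream of it. Our lower bound hides the bias in the phase of a fine lattice.

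Section \ref{s:setup} describes the models and the graph quantities. Section \ref{s:main} states the main results, and Section \ref{s:ex} applies them. Section \ref{s:graph} gives the flow property behind the upper bound and defines the estimator. Section \ref{s:disc} discusses what remains open. The longer proofs are in the Appendices.

\subsection{Notation}
Graphs $G=([n],E)$ have $n\ge2$ vertices, are connected, and may have multiple edges. Each edge is one comparison and gives two oppositely directed \emph{arcs}. For an arc $e$ from $a$ to $b$ we put $\nabla_ev=v_a-v_b$. The arcs leaving $a$ form the set $\out(a)$. Sums over $E$ use one arc from each edge. The edge boundary of $U\subset[n]$ is $\partial U$, and $\bar v$ is the average of the entries of $v$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, $G$ or $u$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

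\section{Problem setup}\label{s:setup}

\subsection{Pairwise comparisons}
Fix a known $M>0$. The score vector lies in
\[
\Theta=\Big\{u\in\R^n:\ u_1=0,\ \max_{i,j}|u_i-u_j|\le M\Big\}.
\]
We observe independent outcomes $X_e\sim f(\cdot\,;\nabla_eu)$, $e\in E$. Reversing an arc changes the sign of its outcome. Along a sequence of graphs, $\uh$ is uniformly consistent if $\sup_{u\in\Theta}\P_u(\|\uh-u\|_\infty>t)\to0$ for each $t>0$. Estimators may use $f$, $G$ and $M$, and may be randomized.

\citet{HXC} call a family $f$ \emph{valid} if $f(x;y)=f(-x;-y)$, each $f(x;\cdot)$ is bounded, and $f(x;\cdot)$ decreases to zero when $x<0$. It is \emph{strictly log-concave} if it is positive and $\partial_y^2\log f(x;y)<0$ everywhere. Our upper bounds use only who won each comparison, through the \emph{mean function}
\[
m(y)=\E\,\sgn(X),\qquad X\sim f(\cdot\,;y).
\]
In the BT model this is $m_{\rm BT}(y)=\tanh(y/2)$.

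\begin{assumption}\label{a:m}
The function $m$ is odd. For some $\kappa\ge1$, on $[-M-1,M+1]$ its derivative is $\kappa$-Lipschitz and satisfies $1/\kappa\le m'\le\kappa$.
\end{assumption}

One of the lower bounds uses the following condition instead.

\begin{assumption}\label{a:kl}
${\rm KL}(f(\cdot\,;y)\,\|\,f(\cdot\,;0))\le\kappa y^2$ for $|y|\le M$.
\end{assumption}

\begin{prop}
Every valid, strictly log-concave model with finitely many outcomes satisfies Assumptions \ref{a:m} and \ref{a:kl} for some $\kappa$.
\end{prop}
\begin{proof}
We have $m(y)=\sum_{x<0}\{f(x;-y)-f(x;y)\}$. For $x<0$, the function $\partial_y\log f(x;y)$ is nonpositive and strictly decreasing on $\R$, hence negative. So $m'>0$. Log-concavity gives $\partial_y^2f\le(\partial_yf)^2/f$, so each $\partial_y^2f(x;\cdot)$ is locally bounded above. These finitely many functions sum to zero, so they are also locally bounded below. Finally, the KL divergence is at most $\sum_x\{f(x;y)-f(x;0)\}^2/f(x;0)\lesssim y^2$.
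\end{proof}

This includes the BT, Thurstone--Mosteller, Rao--Kupper and Davidson models. The Gaussian cardinal model $X\sim N(y,\sigma^2)$ also satisfies both assumptions, by direct calculation.

\subsection{Comparison graphs}
The \emph{isoperimetric number} of $G$ is
\[
h_G=\min_{\varnothing\ne U\subsetneq[n]}h_G(U),\qquad h_G(U)=\frac{|\partial U|}{\min\{|U|,n-|U|\}}.
\]
For bounded scores, ASC means $h_G\gg\log n$. RE means that $\sum_{k<K}\sqrt{\log n/h_G(A_k)}\to0$, uniformly over chains $A_1\subsetneq\dots\subsetneq A_K$ in which at least half of the edges of each $\partial A_k$ end in $A_{k+1}$.

We also use the \emph{local isoperimetric number}
\[
\hl=\min_{e\in E}\ \max\{h_H:\ H\text{ is a connected subgraph of $G$ containing }e\}.
\]
It is at least $L$ if every adjacent pair is compared $L$ times. It is at least $r/2$ if every edge lies in a clique on $r$ vertices.

A \emph{flow from $i$ to a probability vector $\mu$} is a nonnegative function $J$ on arcs such that $\sum_eJ_e\nabla_ev=v_i-\sum_a\mu_av_a$ for all $v\in\R^n$. For $\tau\ge0$ define
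\begin{equation}\label{e:omega}
\Omega_G(\tau)=\max_{i,j}\ \min_{J\text{ from }i\text{ to }j}\big\{\|J\|_2+\tau\|J\|_1\big\}.
\end{equation}
By Thomson's principle, $\Omega_G(0)^2$ is the largest effective resistance $R_G$ between two vertices. Also $\Omega_G(\tau)\ge\tau\diam(G)$, and $\Omega_G(t\tau)\le t\,\Omega_G(\tau)$ for $t\ge1$.

\section{Main results}\label{s:main}

\subsection{The isoperimetric threshold}

\begin{thm}[uniform consistency]\label{t:upper}
Under Assumption \ref{a:m}, for every graph $G$ and every $u\in\Theta$, the estimator of Section \ref{s:graph} satisfies
\[
\|\uh-u\|_\infty\le C\,\frac{\log n}{\sqrt{h_G}}
\]
with probability at least $1-n^{-2}$. The constant $C$ depends only on $M$ and $\kappa$.
\end{thm}
\begin{proof}See Appendix \ref{p:upper}.\end{proof}

\begin{thm}[optimality]\label{t:lower}
Under Assumption \ref{a:kl}, for all integers $n\ge4^7$ and $h\ge1$ there is a graph on $n$ vertices with $h_G\ge h$ on which
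\[
\inf_{\uh}\sup_{u\in\Theta}\P_u\Big(\|\uh-u\|_\infty\ge c\min\Big\{1,\frac{\log n}{\sqrt h}\Big\}\Big)\ge\frac12 .
\]
The constant $c$ depends only on $M$ and $\kappa$.
\end{thm}
\begin{proof}See Appendix \ref{p:lower}.\end{proof}

So a bound $h_{G_n}\ge h_n$ guarantees that a uniformly consistent estimator exists if and only if $h_n\gg(\log n)^2$. In particular, there are ASC sequences on which every estimator fails.

\begin{remark}
Since $\lambda_2\le2h_G$, Theorem \ref{t:upper} gives consistency under the spectral condition of \citet{HLX}, now for general models. Its rate never exceeds that of \citet{YM}. It exceeds the RE rate of \citet{HXC} by at most a factor $\sqrt{\log n}$. When $h_G\asymp\lambda_2$, the BT rate of \citet{HLX} can be smaller than ours by the same factor. Section \ref{s:ex} gives graphs on which our condition improves on all three by a power of $n$. Those results concern the MLE, and the next theorem shows that we had to change the estimator.
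\end{remark}

\subsection{The threshold for maximum likelihood}

\begin{thm}[maximum likelihood]\label{t:mle}
Consider the BT model with $M\ge1$, and let $\uh$ be the MLE.
\begin{enumerate}
\item[(a)] Put $\Delta=\log n/\sqrt{h_G}+\sqrt{n(\log n)^3}/h_G$. If $\Delta\le c$, then for every $u\in\Theta$, with probability at least $1-n^{-2}$, the MLE exists and $\|\uh-u\|_\infty\le C\Delta$.
\item[(b)] For all large $n$ and all integers $1\le h\le c\sqrt n$, there are a graph with $h_G\ge h$ and a vector $u\in\Theta$ such that
\[
\P_u\big(\text{the MLE exists and }\|\uh-u\|_\infty\le1/4\big)\le C/n .
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{p:mle}.\end{proof}

Take $h\asymp\sqrt n$ in part (b). Every adjacent pair in that graph is compared at least $h$ times, so with high probability each pair sees both outcomes and the MLE exists. Its error stays above $1/4$, while the estimator of Theorem \ref{t:upper} has error $O(n^{-1/4}\log n)$ on the same data.

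\subsection{The minimax error on a given graph}
In the Gaussian model, least squares has entrywise error $O(\sqrt{R_G\log n})$ on every graph. Since $R_G$ can be small when $h_G$ is tiny, one might expect isoperimetric conditions to be an artifact of proofs. For the general model they are not.

\begin{thm}[energy and length]\label{t:inst}
Let $G$ be any graph, and let $d\ge\log n$ be an upper bound on its degrees.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is a valid, strictly log-concave binary model with $\|m-m_{\rm BT}\|_{C^2(\R)}\le\eta$ in which
\[
\inf_{\uh}\sup_{u\in\Theta}\P_u\Big(\|\uh-u\|_\infty\ge c\min\Big\{1,\Omega_G\Big(\frac1{d\log n}\Big)\Big\}\Big)\ge\frac14 .
\]
The constant $c$ depends only on $M$ and $\eta$.
\item[(b)] In every model satisfying Assumption \ref{a:m}, there is an estimator such that for every $u\in\Theta$, with probability at least $1-n^{-2}$,
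\[
\|\uh-u\|_\infty\le C\sqrt{\log n}\ \Omega_G\Big(\frac{(\log n)^{3/2}}{\hl}\Big).
\]
The constant $C$ depends only on $M$ and $\kappa$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{p:inst}.\end{proof}

Suppose that $\hl\gtrsim d$. This holds for every graph of bounded degree with $L\ge\log n$ comparisons per adjacent pair. Then the minimax error, for the hardest model near BT, is $\min\{1,\Omega_G(1/d)\}$ up to logarithmic factors. The model in part (a) is known to the estimator, so the loss is not caused by misspecification.

That model depends on $n$ and $d$. However, a single model, and indeed a typical one, fails along a whole sequence of graphs. Let $\mathcal B$ be an open ball around $m_{\rm BT}$ in the space of odd $C^2$ functions on $[-M-1,M+1]$. We take it so small that each member extends to the mean function of a valid, strictly log-concave binary model. This is possible because both properties survive odd perturbations that are small in $C^2$ and supported in a fixed interval.

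\begin{cor}[a fixed model]\label{c:generic}
Let the degrees of $G_n$ be at most $d_n$, where $d_n\ge\log n$. Suppose that
\[
\limsup_{n\to\infty}\frac{\diam(G_n)}{d_n\log n}=\infty .
\]
Then for all $m$ in a dense $G_\delta$ subset of $\mathcal B$, the binary model with mean function $m$ has no uniformly consistent estimator on $\{G_n\}$.
\end{cor}
\begin{proof}See Appendix \ref{p:inst}.\end{proof}

\section{Examples}\label{s:ex}

\subsection{Inhomogeneous random graphs}
Let each pair be compared independently with a probability in $[p_n,q_n]$, where $np_n\ge C\log n$. A Chernoff bound and a union bound over cuts give $h_G\ge np_n/4$ with high probability. Theorem \ref{t:upper} then gives the rate $\log n/\sqrt{np_n}$, whatever $q_n$ is. The rate of \citet{HXC} is larger by the factor $(q_n/p_n)\sqrt{\log n}$. Our bound persists when arbitrary comparisons are added before the outcomes are drawn.

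\subsection{Edge-transitive graphs}

\begin{cor}[necessity of isoperimetry]
Let $G_n$ be edge-transitive and regular, of degree $d_n\ge\log n$. If $h_{G_n}\gg(\log n)^2$, then every model satisfying Assumption \ref{a:m} has a uniformly consistent estimator. If $h_{G_n}\log n\to0$, then some valid, strictly log-concave binary model has none.
\end{cor}
\begin{proof}
The first claim is Theorem \ref{t:upper}. For the second we use a classical averaging argument; see \citet{BS}. Join each ordered pair of vertices by a uniformly chosen shortest path. By symmetry, each edge lies on at most $n^2\diam(G_n)/|E|$ paths in expectation. At least $2|U|(n-|U|)$ paths meet $\partial U$. Since $|E|=nd_n/2$, it follows that $h_{G_n}\ge d_n/(2\diam(G_n))$. Now apply Corollary \ref{c:generic}.
\end{proof}

\subsection{Graphs with locality}
Consider the three-dimensional torus with $L$ comparisons per adjacent pair. Its degree is $6L$ and its diameter is of order $n^{1/3}$. The preceding proof gives $h_G\gtrsim Ln^{-1/3}$.

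Consider also the band graph, in which $i$ and $j$ are compared once if $0<|i-j|\le r$. Its degrees are at most $2r$ and its diameter is of order $n/r$. Cut $[n]$ into blocks of length about $r/2$, and route each pair through uniformly chosen vertices of the blocks in between. Each edge receives load $O(n^2/r^2)$, so $h_G\gtrsim r^2/n$.

Theorem \ref{t:upper} and Corollary \ref{c:generic} therefore locate both thresholds, as shown in Table \ref{tab}. The RE column follows from chains of slabs. The spectral column follows from $\lambda_2\lesssim Ln^{-2/3}$ and $\lambda_2\lesssim r^3/n^2$. The last column uses the standard estimates $R_G\asymp1/L$ and $R_G\asymp1/r+n/r^3$; see \citet{LP} and \citet{Chen}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & RE needs & $\lambda_2\to\infty$ needs & General model & Gaussian model\\ \hline
Torus, $L$ & $n$ & $n^{2/3}$ & $n^{1/3}$ & $1$\\ \hline
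Band graph, $r$ & $n^{3/4}$ & $n^{2/3}$ & $n^{1/2}$ & $n^{1/3}$\\ \hline
\end{tabular}
\caption{\small Requirements of two earlier conditions, and the true thresholds for uniform consistency. Logarithmic factors are omitted.}\label{tab}
\end{table}

\section{Comparison graph structure}\label{s:graph}

\subsection{Spreading flows}
A flow from $i$ to the uniform distribution on $[n]$ is \emph{spreading} if its support contains no directed cycle. In particular, it uses each edge in at most one direction. We define the \emph{cost} of a flow by
\[
\Lambda(J)=\sum_{a=1}^n\ \max_{e\in\out(a)}J_e .
\]
A subject estimated from $k$ comparisons has a bias of order $1/k$. Correspondingly, a vertex that divides its outflow equally among $k$ arcs is charged $1/k$ per unit of flow. In a spreading flow each vertex has outflow at most one, so
\begin{equation}\label{e:energy}
\|J\|_2^2\le\Lambda(J).
\end{equation}

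\begin{prop}\label{p:flows}
Every graph has the following two properties.
\begin{enumerate}
\item[(a)] From each vertex $i$ there is a spreading flow $J^i$ with $\Lambda(J^i)\le(1+\log n)/h_G$.
\item[(b)] There are spreading flows $I^j$ from the vertices $j\in[n]$ such that
\begin{equation}\label{e:multi}
\frac1n\sum_j\Lambda(I^j)+\max_{e\in E}\sum_j|I^j_e|\le C\,\frac{\log n}{h_G},
\end{equation}
where $|I_e^j|$ is the total flow on the two arcs of $e$, and $C$ is absolute.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{p:fl}.\end{proof}

Without its first term, \eqref{e:multi} is a form of the multicommodity flow theorem of \citet{LR}. Part (a), \eqref{e:energy} and Thomson's principle give
\begin{equation}\label{e:R}
R_G\le4(1+\log n)/h_G ,
\end{equation}
a bound of the type studied by \citet{BK}.

\subsection{The estimator}
From now on $m$ is continued linearly outside $[-M-1,M+1]$. This does not affect the data, and the bounds of Assumption \ref{a:m} then hold on $\R$. For an arc $e$, put
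\[
S_e=\sgn(X_e),\qquad \psi_e(y)=\frac{S_e-m(y)}{m'(y)} .
\]
Assign the edges independently and uniformly to three graphs $G_k=([n],E_k)$, $k=1,2,3$. If one of them is disconnected, return $\uh=0$.

\medskip\noindent\emph{Step 1: an estimate that is accurate on most edges.} Let $v$, with $v_1=0$, solve
\begin{equation}\label{e:moment}
\sum_{e\in E_1}\{S_e-m(\nabla_ev)\}\nabla_eg=0\qquad\text{for all }g\in\R^n .
\end{equation}
These are the first-order conditions of a strongly convex problem, so $v$ exists and is unique.

\medskip\noindent\emph{Step 2: an estimate that is accurate at most vertices.} Choose spreading flows $I^j$ in $G_2$ that minimize the left side of \eqref{e:multi}. For each $j$, compute $\sum_eI^j_e\{\nabla_ev+\psi_e(\nabla_ev)\}$ and clip it to $[-M,M]$. Subtract the average of these $n$ numbers, and call the resulting vector $w$.

\medskip\noindent\emph{Step 3: an estimate that is accurate at every vertex.} Fix $i$, and choose a spreading flow $J$ from $i$ in $G_3$ of least cost. Let $o_a=\sum_{e\in\out(a)}J_e$, and let $b(e)$ denote the head of $e$. Visit the vertices in an order in which every arc with $J_e>0$ has its head before its tail. If $o_a=0$, set $z_a=w_a$. Otherwise find a solution $x$ of
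\begin{equation}\label{e:root}
\sum_{e\in\out(a):\,J_e>0}J_e\,\psi_e(x-z_{b(e)})=0 ,
\end{equation}
by any fixed measurable rule. A solution exists because the left side is continuous and tends to $\mp\infty$ as $x\to\pm\infty$. Clip $x$ to $[-2M,2M]$, call the result $x_a$, and set
\[
z_a=\frac{o_ax_a+w_a/n}{o_a+1/n}.
\]
Record $\widetilde u_i=z_i$. After doing this for every $i$, return $\uh_i=\widetilde u_i-\widetilde u_1$.

\medskip
The flows are found by linear programming, followed by cancelling directed cycles. The remaining work is one convex minimization and at most $n^2$ scalar equations. The value of $h_G$ is not needed. Step 1 follows the Laplacian-norm analysis of \citet{Shah}. Step 2 is a one-step correction with sample splitting, averaged along flows in the spirit of \citet{HOS}. The main new device is the recursion in Step 3, whose analysis needs no entrywise accuracy of $w$.

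\section{Discussion}\label{s:disc}
For general pairwise comparison models, we found the weakest bound on the isoperimetric number that guarantees uniform consistency. We also showed that maximum likelihood does not attain it, and that effective resistance cannot replace it.

Three questions are left open. First, the two bounds of Theorem \ref{t:inst} need not match when $\hl$ is much smaller than the largest degree. We therefore have no formula for the minimax error on every graph. Second, the graphs in Theorems \ref{t:lower} and \ref{t:mle}(b) repeat comparisons, and the threshold for the MLE may be lower among simple graphs. Third, we kept the dynamic range fixed and did not optimize the dependence of the constants on it.

\appendix
\section*{Appendices}

Throughout, $y_e=\nabla_eu$ and $\eps_e=S_e-m(y_e)$. The $\eps_e$ are independent across edges, centered, and bounded by $2$. Let $\Pi$ be the orthogonal projection of $\R^E$ onto $\{\nabla g:g\in\R^n\}$. The unit sphere of this space has a $1/2$-net with at most $5^n$ points. Hence Hoeffding's inequality gives
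\begin{equation}\label{e:proj}
\P\big(\|\Pi\eps\|_2^2>C(n+t)\big)\le e^{-t},\qquad t>0 .
\end{equation}
By the mean value theorem, for every $t\in\R$,
\begin{equation}\label{e:psi}
\psi_e(y_e+t)=\frac{\eps_e}{m'(y_e+t)}-\alpha t,\qquad
\max\{\alpha,1/\alpha\}\le\min\{\kappa^2,\,1+\kappa^2|t|\},
\end{equation}
where $\alpha>0$ is the ratio of two values of $m'$ at points at most $|t|$ apart. In particular, for every $y\in\R$,
\begin{equation}\label{e:onestep}
\Big|y+\psi_e(y)-y_e-\frac{\eps_e}{m'(y)}\Big|\le\kappa^2(y-y_e)^2 .
\end{equation}

\section{Proof of Proposition \ref{p:flows}}\label{p:fl}
Write $h=h_G$. Cancelling a directed cycle increases no entry of a flow, so we may ignore acyclicity. Give the edges lengths $\ell_e\ge0$. For flows from $j$ to the uniform distribution, linear programming duality yields
\begin{equation}\label{e:dual}
\min_J\Big\{\Lambda(J)+\sum_e\ell_eJ_e\Big\}
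=\max\Big\{g_j-\bar g:\ \sum_{e\in\out(a)}(\nabla_eg-\ell_e)_+\le1\text{ for all }a\Big\}.
\end{equation}
Indeed, the constraints on $g$ say exactly that $\sum_eJ_e(\nabla_eg-\ell_e)\le\Lambda(J)$ for all $J\ge0$. For $\ell=0$ they describe the subsolutions of a graph eikonal equation of \citet{CE}.

\medskip\noindent\emph{Part (a).} Let $g$ be feasible for $\ell=0$, and relabel so that $g_1\ge\dots\ge g_n$. Put $x_l=|\partial[l]|\,(g_l-g_{l+1})$. Splitting each positive $\nabla_eg$ into consecutive gaps shows that
\[
\sum_{l\le k}x_l\le\sum_{a\le k}\ \sum_{e\in\out(a)}(\nabla_eg)_+\le k,\qquad k<n .
\]
Since $|\partial[l]|\ge hl(n-l)/n$, summation by parts gives
\[
g_1-\bar g=\sum_{l<n}\frac{n-l}{n}(g_l-g_{l+1})\le\frac1h\sum_{l<n}\frac{x_l}{l}\le\frac1h\sum_{l<n}\frac1l\le\frac{1+\log n}{h}.
\]

\noindent\emph{Part (b).} The maximum over $e$ in \eqref{e:multi} equals the maximum of $n^{-1}\sum_{e\in E}\ell_e\sum_j|I_e^j|$ over $\ell\ge0$ with $\sum_{e\in E}\ell_e=n$. By the minimax theorem and \eqref{e:dual}, it suffices to fix such an $\ell$, take feasible vectors $g^1,\dots,g^n$ of mean zero, and bound $n^{-1}\sum_jg^j_j$. Feasibility implies
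\begin{equation}\label{e:nu}
\sum_{e\in\out(a)}(\nabla_eg^j)_+\le\nu_a:=1+\sum_{e\in\out(a)}\ell_e,\qquad\sum_a\nu_a=3n .
\end{equation}
We use the Cheeger inequality
\begin{equation}\label{e:cheeger}
\sum_a|g_a-\bar g|\le\frac2h\sum_{e\in E}|\nabla_eg|,\qquad g\in\R^n ,
\end{equation}
which follows by integrating over the level sets on each side of a median.

The next step is a smooth version of the exponential shifts of \citet{MPX}. Let $\beta=h/96$ and
\[
F_a=\frac1\beta\log\sum_je^{\beta g^j_a},\qquad p^j_a=e^{\beta(g^j_a-F_a)},
\]
so that $\sum_jp^j_a=1$. Orient each edge $e$ from $a$ to $b$ so that $F_a\ge F_b$, and set $D_e=\sum_jp^j_a(\nabla_eg^j)_+$. By \eqref{e:nu}, $\sum_eD_e\le3n$. Convexity of log-sum-exp gives $F_a-F_b\le D_e$. Also $p_b^j\ge p_a^j\{1-\beta(\nabla_eg^j)_+\}$, and so $\sum_j|p^j_a-p^j_b|\le2\beta D_e$.

Put $\sigma_j=n^{-1}\sum_a|p^j_a-\bar p^j|$. Then \eqref{e:cheeger} gives $\sum_j\sigma_j\le12\beta/h=1/8$. Since $\sum_j\bar p^j=1$, some $k$ satisfies $\bar p^k-4\sigma_k\ge1/(2n)$. By Markov's inequality, $p^k_a\ge\bar p^k/2\ge1/(4n)$ on a set $W$ of at least $n/2$ vertices. On $W$ we thus have $F_a\le g^k_a+\beta^{-1}\log(4n)$. Averaging over $W$, and applying \eqref{e:cheeger} to $F$ and $g^k$, we obtain
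\[
\bar F\le\frac{\log(4n)}\beta+\frac2n\sum_a|g_a^k|+\frac2n\sum_a|F_a-\bar F|\le\frac{96\log(4n)+24}{h}.
\]
Since $g^j_j\le F_j$ for every $j$, this completes the proof.\qed

\section{Proof of Theorem \ref{t:upper}}\label{p:upper}
Write $h=h_G$. For later use we prove slightly more: for every $N\ge n$, the error is at most $C\log N/\sqrt h$ with probability at least $1-N^{-2}$.

The error never exceeds $5M$, so we may assume $h\ge C_0(\log N)^2$ for a large $C_0$. Put $\rho=\log N/h$ and $u^\circ_a=u_a-\bar u\in[-M,M]$. Call an event \emph{likely} if it fails with probability at most $N^{-10}$. We use fewer than $6n^2$ likely events.

\medskip\noindent\emph{The split.} The matrix Chernoff bound of \citet{Tropp} states the following. If independent positive semidefinite matrices of dimension at most $n$ have norm at most $R$, and their sum has mean $\mu$ times the identity, then the least eigenvalue of the sum is below $\mu/2$ with probability at most $ne^{-\mu/(8R)}$.

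Apply this to the edge Laplacians of $G_k$, normalized by the Laplacian of $G$ on vectors of mean zero. Here $\mu=1/3$ and $R=R_G$. By \eqref{e:R}, it is likely that
\begin{equation}\label{e:split}
\sum_{e\in E_k}(\nabla_eg)^2\ge\frac16\sum_{e\in E}(\nabla_eg)^2\qquad\text{for all $g$ and }k=1,2,3 .
\end{equation}
We condition on such a split. Taking indicators for $g$ shows that $h_{G_k}\ge h/6$.

\medskip\noindent\emph{Steps 1 and 2.} Take $g=v-u$ in \eqref{e:moment}. On $G_1$ this gives $\|\nabla(v-u)\|_2\le\kappa\|\Pi\eps\|_2$. By \eqref{e:proj} and \eqref{e:split}, it is likely that
\[
\sum_{e\in E}\{\nabla_e(v-u)\}^2\lesssim n\log N .
\]
We have $\sum_eI^j_ey_e=u^\circ_j$. By \eqref{e:onestep}, the $j$th number computed in Step 2 differs from $u_j^\circ$ by at most $|Z_j|+B_j$, where
\[
Z_j=\sum_e\frac{I^j_e\,\eps_e}{m'(\nabla_ev)},\qquad B_j=\kappa^2\sum_eI^j_e\{\nabla_e(v-u)\}^2 .
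\]
The vector $v$ is independent of the outcomes on $G_2$. So by Hoeffding's inequality and \eqref{e:energy}, it is likely that $Z_j^2\lesssim\Lambda(I^j)\log N$. By \eqref{e:multi}, both $\sum_jZ_j^2$ and $\sum_jB_j$ are then at most $Cn\rho\log N$. After clipping, the error is also at most $2M$, so its square is at most $2Z_j^2+4MB_j$. Centering cannot increase the sum of squared errors. Therefore
\begin{equation}\label{e:pilot}
\|w\|_\infty\le2M,\qquad\sum_a(w_a-u_a^\circ)=0,\qquad\frac1n\sum_a(w_a-u_a^\circ)^2\lesssim\rho\log N .
\end{equation}
We now also condition on the outcomes on $G_1$ and $G_2$, and fix a target $i$ with its flow $J$.

\medskip\noindent\emph{Step 3: the equation at one vertex.} Let $\zeta_a=z_a-u_a^\circ$, so that $|\zeta_a|\le3M$. Consider a vertex $a$ with $o_a>0$. Sums over $e$ now run over the arcs of $\out(a)$ with $J_e>0$. Put
\[
p_e=J_e/o_a,\qquad s_a=\sum_ep_e^2,\qquad t_a=\sum_ep_e\zeta_{b(e)} .
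\]
Since $J$ is acyclic, the outcomes on these arcs are independent of everything computed before $a$ is visited. Let $\xi=x-u_a^\circ$, where $x$ solves \eqref{e:root}. By \eqref{e:psi},
\begin{equation}\label{e:local}
\sum_ep_e\alpha_e(\xi-\zeta_{b(e)})=\sum_e\frac{p_e\eps_e}{m'(y_e+\xi-\zeta_{b(e)})},
\end{equation}
where $\max\{\alpha_e,1/\alpha_e\}\le\min\{\kappa^2,1+\kappa^2|\xi-\zeta_{b(e)}|\}$. In particular, $|\xi|\le B:=3M+2\kappa^3$.

\medskip\noindent\emph{Step 3: a potential that absorbs the nonlinearity.} Let $\lambda=\max\{4\kappa^2,1/M\}$. If $|t|\le2B$ and $\max\{\alpha,1/\alpha\}\le1+\kappa^2|t|$, then
\[
e^{\lambda t}-1-\lambda\alpha t\ge ct^2 .
\]
For $t\ge0$, the left side is at least $(\lambda^2/2-\lambda\kappa^2)t^2$. For $t<0$, the inequality $1-e^{-z}\le z/(1+z/2)$ shows that it is at least
\[
\frac{\lambda|t|}{1+\kappa^2|t|}-\frac{\lambda|t|}{1+\lambda|t|/2}\ge ct^2 .
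\]
Define $\varphi(t)=2e^{\lambda t}+e^{-\lambda t}$. Applying the inequality at $t=\pm(\zeta_{b(e)}-\xi)$ gives a constant $c_1>0$ such that
\[
\varphi(\zeta_{b(e)})\ge\varphi(\xi)+\alpha_e\varphi'(\xi)(\zeta_{b(e)}-\xi)+c_1(\zeta_{b(e)}-\xi)^2 .
\]
Average with the weights $p_e$, and use \eqref{e:local} and Jensen's inequality. This yields
\begin{equation}\label{e:pot}
\varphi(\xi)\le\sum_ep_e\varphi(\zeta_{b(e)})+\Psi_a(\xi)-c_1(\xi-t_a)^2,
\qquad
\Psi_a(t)=\sum_e\frac{p_e\eps_e\,\varphi'(t)}{m'(y_e+t-\zeta_{b(e)})}.
\end{equation}

\noindent\emph{Step 3: the noise.} The point $\xi$ depends on the outcomes at $a$, so we replace it by $t_a$. Condition on everything computed before $a$. Then $\Psi_a(t)=\sum_ep_e\eps_e\gamma_e(t)$, where the $\gamma_e$ are fixed functions that are bounded by $C$ and $C$-Lipschitz on $[-B,B]$. For almost every $t$ in this interval, $\Psi_a'(t)$ has sub-Gaussian norm at most $C\sqrt{s_a}$. By the triangle inequality for that norm,
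\[
\P\Big(\int_{[t_a-r,\,t_a+r]\cap[-B,B]}|\Psi_a'(t)|\,dt>\frac{c_1r^2}4\Big)\le2e^{-cr^2/s_a},\qquad r>0 .
\]
Take a union bound over $r=2^kC_1\sqrt{s_a\log N}$, $k\ge0$, with $C_1$ large. For each $t$, use the least such $r$ with $r\ge|t-t_a|$. It is therefore likely that
\[
|\Psi_a(t)-\Psi_a(t_a)|\le c_1(t-t_a)^2+Cs_a\log N\qquad\text{for all }|t|\le B .
\]
At $t=\xi$, the quadratic term cancels the last term of \eqref{e:pot}.

Clipping does not increase $\varphi(\xi)$. Indeed, it only moves $\xi$ toward zero within $[M,\infty)$ or within $(-\infty,-M]$, and the convex function $\varphi$ has its minimum in $[-M,M]$. By convexity and the definition of $z_a$,
\[
\Big(o_a+\frac1n\Big)\varphi(\zeta_a)\le\frac{\varphi(w_a-u^\circ_a)}n+\sum_{e\in\out(a)}J_e\varphi(\zeta_{b(e)})+o_a\Psi_a(t_a)+Co_as_a\log N .
\]
When $o_a=0$ this holds with the last three terms omitted.

\medskip\noindent\emph{Step 3: summing over the vertices.} The inflow at $a$ equals $o_a+1/n-\mathbf 1\{a=i\}$. When we sum over $a$, all terms $\varphi(\zeta_a)$ therefore cancel, except for one copy of $\varphi(\zeta_i)$. Moreover, $o_as_a\le\max_{e\in\out(a)}J_e$. Hence
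\[
\varphi(\zeta_i)\le\frac1n\sum_a\varphi(w_a-u_a^\circ)+\sum_{a:\,o_a>0}o_a\Psi_a(t_a)+C\Lambda(J)\log N .
\]
By \eqref{e:pilot} and Taylor's formula, the first term is at most $3+C\rho\log N$. The second term is a sum of the variables $J_e\eps_e$ with bounded coefficients, and these coefficients are predictable in the order of the visits. By Azuma's inequality, it is likely to be at most $C\|J\|_2\sqrt{\log N}$.

Finally, $\varphi(t)\ge3+\lambda t$, and $\|J\|_2^2\le\Lambda(J)\lesssim\rho$ by Proposition \ref{p:flows}(a). Thus
\[
\widetilde u_i-u_i^\circ=\zeta_i\lesssim\sqrt{\rho\log N}+\rho\log N\lesssim\frac{\log N}{\sqrt h}.
\]
The same argument with $\varphi(-t)$ bounds $-\zeta_i$. A union bound completes the proof.\qed

\section{Proof of Theorem \ref{t:lower}}\label{p:lower}
We call an adjacent pair, together with its parallel edges, a \emph{bond}. Let $T_0$ be a single vertex. Build $T_k$ by joining a new root to the roots of two copies of $T_{k-1}$. Each of the two connections is a path of $4^k$ bonds, and each of these bonds has $2h4^k$ edges. By induction, $T_k$ has at most $4^{k+1}$ vertices.

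Let $K=\lfloor\log_4n\rfloor-1\ge6$. The graph $G$ consists of $T_K$, with root $1$, and the remaining vertices, each joined to the root by $h$ edges. Every bond has at least $h$ times as many edges as there are vertices below it. If $U$ does not contain the root, each vertex of $U$ lies below a bond of $\partial U$. Thus $|\partial U|\ge h|U|$, and $h_G\ge h$.

For a leaf $x$ of $T_K$, define $u^x$ as follows. It vanishes at the root, increases linearly by $\theta$ along each of the $K$ paths leading to $x$, and does not change across any other bond. By Assumption \ref{a:kl},
\[
{\rm KL}(\P_{u^x}\|\P_0)\le\kappa\sum_{k=1}^K4^k\cdot2h4^k\cdot(\theta4^{-k})^2=2\kappa Kh\theta^2 .
\]
Choose one leaf for each way of making the first $\lfloor K/2\rfloor$ branchings. This gives $Q=2^{\lfloor K/2\rfloor}\ge8$ vectors, at mutual $\ell_\infty$ distances at least $K\theta/2$. Take $\theta=c\min\{h^{-1/2},K^{-1}\}$, with $c$ so small that the vectors lie in $\Theta$ and the divergences are at most $(\log Q)/8$. By Fano's inequality, every estimator has error at least $K\theta/4$, under one of these vectors, with probability at least $1-1/8-1/3>1/2$.\qed

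\section{Proof of Theorem \ref{t:mle}}\label{p:mle}
In the BT model, the likelihood equations are \eqref{e:moment} with $E$ in place of $E_1$ and $m=m_{\rm BT}$. They characterize the MLE. Within $\ell_\infty$ distance $1/2$ of $u$, they are unaffected by the linear continuation of $m$.

\subsection{Part (a)}
Let $v$, with $v_1=0$, solve the equations for the continued $m$. Let $w$, with $w_1=0$, solve their linearization:
\[
\sum_{e\in E}m'(y_e)\nabla_ew\,\nabla_eg=\sum_{e\in E}\eps_e\nabla_eg\qquad\text{for all }g .
\]
Take for $g$ the potential of the unit current from $i$ to $1$, with conductances $m'(y_e)$. Then $w_i=\sum_e\eps_e\nabla_eg$ and $\|\nabla g\|_2^2\le\kappa^2R_G$. Taking $g=w$ instead gives $\|\nabla w\|_2\le\kappa\|\Pi\eps\|_2$. By Hoeffding's inequality and \eqref{e:proj}, with probability at least $1-n^{-2}$,
\[
\|w\|_\infty\lesssim\sqrt{R_G\log n},\qquad\|\nabla w\|_2\lesssim\sqrt n .
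\]
Subtracting the two systems gives
\[
\sum_e\{m(\nabla_ev)-m(y_e+\nabla_ew)\}\nabla_eg=\sum_er_e\nabla_eg,\qquad|r_e|\le\kappa(\nabla_ew)^2 .
\]
For $g=v-u-w$ this yields $\|\nabla g\|_2\le\kappa\|r\|_2\lesssim\sqrt{nR_G\log n}$. Since $\|g\|_\infty\le\sqrt{R_G}\,\|\nabla g\|_2$, the bound \eqref{e:R} gives $\|v-u\|_\infty\lesssim\Delta$. For small $\Delta$ this is at most $1/2$, and $v$ is the MLE.\qed

\subsection{Part (b)}
\emph{The graph.} Let $k=\lfloor\sqrt{n/3}\rfloor$, and let $A$ be a large absolute integer, fixed below. A \emph{heavy} bond has $hn$ edges, and a \emph{light} bond has $Ah$ edges. The \emph{spine} is a path $s_0=1,s_1,\dots,s_{k^2}$ of heavy bonds. Add $k$ internally disjoint side paths, each of the form
\[
s_0=b_0,\ a_1,\ b_1,\ a_2,\ \dots,\ a_k,\ b_k=s_{k^2}.
\]
The bonds $b_{j-1}a_j$ are heavy and the bonds $a_jb_j$ are light. For $0<j<k$, join each $b_j$ to $s_{jk}$ by $2h$ \emph{anchor} edges. This uses at most $3k^2$ vertices. Join each remaining vertex to $s_0$ by $2h$ anchor edges. Set $u=1$ at all the vertices $a_j$, and $u=0$ elsewhere.

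A cut through a heavy bond has at least $hn$ edges. In any other cut, the side $U$ that misses the spine is a union of pairs $\{b_j,a_{j+1}\}$ with $0<j<k$ and of remaining vertices. Its anchors give $|\partial U|\ge h|U|$. Thus $h_G\ge h$.

Suppose that the MLE exists and $\|\uh-u\|_\infty\le1/4$. We show that this contradicts three events, each of probability $1-O(1/n)$. Put $\zeta_e=\nabla_e(\uh-u)$. The likelihood equation with $g=\uh-u$, together with \eqref{e:proj} for $t=n$, gives $\sum_e\zeta_e^2\le Cn$.

\medskip\noindent\emph{The errors on light edges are not too small.} For $P=\{b_j,a_{j+1}\}$ with odd $j<k$, let $Z_P$ be the sum of $\eps_e$ over the arcs leaving $P$. These $k\lfloor k/2\rfloor$ sets have disjoint boundaries, so the $Z_P$ are independent. They satisfy $\E Z_P^2\ge cAh$ and $\E Z_P^4\le C(Ah)^2$. By Chebyshev's inequality, $\sum_PZ_P^2\ge cAhk^2$ with probability $1-O(1/n)$.

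The likelihood equation with $g=\mathbf 1_P$ gives $|Z_P|\le\sum_{e\in\partial P}|\zeta_e|$. Apply Cauchy--Schwarz separately to the $2Ah$ light edges and the $2h$ anchors of $\partial P$, and sum over $P$:
\[
cAhk^2\le4Ah\sum_{e\text{ light}}\zeta_e^2+Chn .
\]
The constants so far do not depend on $A$. We can thus fix $A$ so that $\sum_{e\text{ light}}\zeta_e^2\ge ck^2$.

\medskip\noindent\emph{These errors create a bias.} Let $g$ be the potential with values $1$ at $s_0$ and $0$ at $s_{k^2}$ that is harmonic elsewhere for the conductances $m'(y_e)$. Its drops across spine edges, heavy side edges and light edges are, respectively,
\[
\frac1{k^2},\qquad\frac{A}{k(n+A)},\qquad\frac n{k(n+A)},
\]
and its drop across every anchor is zero. To check this, note that $m'(1)=m'(-1)$ and that $b_j$ and $s_{jk}$ both receive the value $1-j/k$. The total current $\mathcal I=\sum_em'(y_e)(\nabla_eg)^2$ is at most $Ch$.

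Orient the edges so that $\nabla_eg\ge0$, and put $r_e=m(y_e+\zeta_e)-m(y_e)-m'(y_e)\zeta_e$. The likelihood equation for this $g$ reads
\[
-\sum_er_e\nabla_eg=\mathcal I\,\{(\uh-u)_{s_0}-(\uh-u)_{s_{k^2}}\}-\sum_e\eps_e\nabla_eg .
\]
By Hoeffding's inequality, the right side is at most $C(h+\sqrt{h\log n})$ with probability $1-O(1/n)$.

On a light edge, $y_e=1$ and $|\zeta_e|\le1/2$. Since $m_{\rm BT}''<0$ on $[1/2,3/2]$, we have $-r_e\ge c\zeta_e^2$ there. For large $n$, $\nabla_eg\ge1/(2k)$ on light edges and $\nabla_eg\le k^{-2}$ on all others. So the left side is at least $ck-Cn/k^2\ge ck-C$. This is impossible when $n$ is large and $h$ is at most a small multiple of $\sqrt n$.\qed

\section{Proofs of Theorem \ref{t:inst} and Corollary \ref{c:generic}}\label{p:inst}

\subsection{A lattice construction}
We use two priors with matching moments, following \citet{LNS}. Here both priors live on lattices. A small periodic term in the link then turns the offsets of the lattices into an exact gradient on the graph.

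\begin{lem}\label{l:lattice}
Let $m_0$ be odd and real-analytic on $\R$, with $|m_0|\le1-1/\kappa$ and $|m_0'|\le\kappa$ on $[-M,M]$. There are $c_0=c_0(m_0,M)\le1/2$ and $c=c(\kappa,M)$ with the following property. Let $d\ge\log n$ bound the degrees of $G$, let $\delta=c_0/\sqrt{d\log n}$, and let $0<\tau\le\delta$. In any binary model with
\[
m(y)=m_0\big(y+\tau\sin(2\pi y/\delta)\big),\qquad|y|\le M,
\]
every estimator satisfies $\sup_{u\in\Theta}\P_u(\|\uh-u\|_\infty\ge c\min\{1,\Omega_G(\tau)\})\ge1/4$.
\end{lem}

\begin{proof}
\emph{An integer potential.} The dual unit ball of the norm in \eqref{e:omega} is the sum of the Euclidean unit ball and the cube $[-\tau,\tau]^E$. Hence
\[
\Omega_G(\tau)=\max\Big\{g_i-g_j:\ i,j\in[n],\ \sum_{e\in E}(|\nabla_eg|-\tau)_+^2\le1\Big\}.
\]
Shifting, reflecting and truncating a maximizer preserves the constraint. We thus obtain a feasible $g\in[0,1]^n$ and a vertex $j$ with $g_1=0$ and $g_j\ge\min\{1,\Omega_G(\tau)/2\}$.

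For a small $\theta=\theta(\kappa,M)\le1/2$, put $k_a=\lceil\theta g_a/\tau\rceil$. Let $E^*$ be the set of edges with $\theta|\nabla_eg|>\tau$. Outside $E^*$ we have $\nabla_ek\in\{-1,0,1\}$, and so $\sin(\pi\nabla_ek/2)=\nabla_ek$. On $E^*$ we have $|\nabla_eg|\le2(|\nabla_eg|-\tau)$. Consequently,
\begin{equation}\label{e:discrep}
\sum_{e\in E}\tau^2\{\sin(\pi\nabla_ek/2)-\nabla_ek\}^2\le\sum_{e\in E^*}(3\theta|\nabla_eg|)^2\le36\theta^2 .
\end{equation}

\emph{Lattice laws with equal moments.} Let $K=\lceil\log_2n\rceil+5$. Let $q$ be the density of a sum of $K$ independent uniform variables on $[-\delta/2,\delta/2]$. It is supported on $[-A,A]$, where $A=K\delta/2\le Cc_0$. For $t\in\R$, let $\pi_t$ give mass $\delta q(x)$ to each $x\in t+\delta\Z$.

The Fourier transform of $q$ has a zero of order $K$ at each nonzero multiple of $2\pi/\delta$. So for $0\le l<K$, the continuous periodic function $t\mapsto\int x^l\,d\pi_t$ has only a constant Fourier coefficient, namely $\int x^lq(x)\,dx$. This is the classical reproduction property of B-splines. Thus all the $\pi_t$ are probability measures, and their moments of order less than $K$ agree.

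\emph{The priors.} Under prior $0$, let $w_1=w_j=0$, draw the other $w_a$ independently from $\pi_0$, and set $u=w$.

Under prior $1$, put $t_a=(\delta/4+\tau)k_a$. Let $w_1=0$, and let $w_j$ be the point of $t_j+\delta\Z$ in $(-\delta,0]$. Draw the other $w_a$ independently from $\pi_{t_a}$, and set $u=w-\tau k$.

For small $c_0$ and $\theta$, all these vectors lie in $\Theta$, and all arguments of $m_0$ below have modulus at most $M$. We have $u_j=0$ under prior $0$, and $u_j\le-\theta g_j$ under prior $1$. It therefore suffices to show that the two marginal laws of the data are within total variation $1/2$. Every estimator then has error at least $\theta g_j/2$ with probability at least $1/4$ under one of the priors.

\emph{Removing the periodic term.} Let $Q_w$ be the law of the data in the binary model with mean function $m_0$ and scores $w$. Under prior $0$ the sine vanishes on every edge, so $\P_u=Q_w$. Under prior $1$ we have $u_a\in\delta k_a/4+\delta\Z$, and so
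\[
m(\nabla_eu)=m_0\big(\nabla_ew+\tau\{\sin(\pi\nabla_ek/2)-\nabla_ek\}\big).
\]
By \eqref{e:discrep} and Pinsker's inequality, $\P_u$ and $Q_w$ are within total variation $C(\kappa)\theta\le1/8$.

\emph{Moving the lattices.} It remains to compare the two mixtures of $Q_w$. We change the law of one coordinate at a time. Changing $w_j$ costs at most $C\delta\sqrt d\le1/8$, again by Pinsker's inequality.

For $a\notin\{1,j\}$, fix the other coordinates in $[-A,A]$. Let $P(z)$ be the vector of probabilities of the outcomes on the edges at $a$, when $w_a=z$. For small $c_0$, it extends holomorphically to a neighborhood of the disc $|z|\le4A$, on which $|m_0(z-w_b)|\le CA$. For complex $\mu$ we have $(|1+\mu|+|1-\mu|)/2\le\sqrt{1+|\mu|^2}$. Hence, on this disc,
\[
\|P(z)\|_1\le e^{CdA^2}\le e^{Cc_0^2K}\le2^K .
\]
By Cauchy's formula, the $l$th Taylor coefficient of $P$ has $\ell_1$ norm at most $2^K(4A)^{-l}$. Since the moments of order less than $K$ agree,
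\[
\Big\|\int P\,d\pi_0-\int P\,d\pi_{t_a}\Big\|_1\le2\sum_{l\ge K}2^K4^{-l}\le3\cdot2^{-K}\le\frac1{8n}.
\]
The other outcomes do not depend on $w_a$. Summing over $a$ and adding the two earlier errors bounds the total variation by $3/8$.
\end{proof}

\subsection{Proof of Theorem \ref{t:inst}}
\emph{Part (a).} Take $m_0=m_{\rm BT}$ and $\tau=\alpha\delta^2$ in Lemma \ref{l:lattice}. Let $\chi$ be a fixed smooth even function with compact support that equals one on $[-M,M]$. Define
\[
m(y)=m_{\rm BT}\big(y+\tau\chi(y)\sin(2\pi y/\delta)\big),\qquad f(\pm1;y)=\frac{1\pm m(y)}2 .
\]
Then $m-m_{\rm BT}$ is odd, is supported in a fixed interval, and has $C^2$ norm at most $C\alpha$. For a small $\alpha=\alpha(M,\eta)$, the model is therefore valid, strictly log-concave, and within $\eta$ of BT. Since $\Omega_G(\tau)\ge\alpha c_0^2\,\Omega_G(1/(d\log n))$, the lemma gives the claim.

\medskip\noindent\emph{Part (b).} Color the edges independently with two equally likely colors. We first construct, for each edge $e$, an estimate $\widetilde y_e$ that uses only outcomes of the other color, such that
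\begin{equation}\label{e:edgepilot}
\max_e(\widetilde y_e-y_e)^2\lesssim(\log n)^2/\hl
\end{equation}
with probability at least $1-2n^{-5}$. If $\hl\le C\log n$, take $\widetilde y_e=0$.

Otherwise choose, for each adjacent pair, a subgraph $H$ that contains the pair and has $h_H\ge\hl$. By a Chernoff bound and a union bound over cuts, both color classes of every such $H$ have isoperimetric number at least $\hl/4$, with probability at least $1-n^{-5}$. Apply the result of Appendix \ref{p:upper}, with $N=n^4$, to these at most $n^2$ graphs. This gives \eqref{e:edgepilot}.

For each $i$, let $J$ be a flow from $i$ to $1$ that minimizes $\|J\|_2+\tau\|J\|_1$, where $\tau=(\log n)^{3/2}/\hl$. It uses each edge in at most one direction. Set
\[
\uh_i=\sum_eJ_e\{\widetilde y_e+\psi_e(\widetilde y_e)\}.
\]
Split the sum $\sum_eJ_e\eps_e/m'(\widetilde y_e)$ by color. Apply Hoeffding's inequality to each part, conditionally on the coloring and on the estimates $\widetilde y_e$ that appear in that part. With \eqref{e:onestep} and \eqref{e:edgepilot}, this gives
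\[
|\uh_i-u_i|\lesssim\|J\|_2\sqrt{\log n}+\|J\|_1\frac{(\log n)^2}{\hl}\le\sqrt{\log n}\ \Omega_G(\tau)
\]
for all $i$, with probability at least $1-3n^{-5}\ge1-n^{-2}$.\qed

\subsection{Proof of Corollary \ref{c:generic}}
For a small ball $\mathcal B$, one value of $\kappa$ in Lemma \ref{l:lattice} serves all its members. Let $c$ be the corresponding constant. For $m\in\mathcal B$, define on $G_n$
\[
r_n(m)=\inf_{\uh}\sup_{u\in\Theta}\P_u(\|\uh-u\|_\infty\ge c).
\]
Replacing $m$ by $\widetilde m$ changes each $\P_u$ by at most $|E(G_n)|\,\|m-\widetilde m\|_\infty$ in total variation. So $r_n$ is continuous, and the set $\mathcal U_N=\bigcup_{n\ge N}\{r_n>1/5\}$ is open.

It is also dense. The odd polynomials are dense in $\mathcal B$, so fix one of them, $m_0$, and a small $\alpha>0$. With $\tau=\alpha\delta^2$, the function $m$ of Lemma \ref{l:lattice} lies within $C(m_0)\alpha$ of $m_0$ in $C^2$, for every $n$. By hypothesis, $\Omega_{G_n}(\tau)\ge\tau\diam(G_n)\ge1$ for some $n\ge N$. For this $n$ we have $r_n(m)\ge1/4$.

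By Baire's theorem, $\bigcap_N\mathcal U_N$ is a dense $G_\delta$ subset of $\mathcal B$. Each of its members satisfies $\limsup_nr_n(m)\ge1/5$.\qed

\begin{thebibliography}{99}\small

\bibitem[Babai and Szegedy(1992)]{BS}
Babai, L. and Szegedy, M. (1992). Local expansion of symmetrical graphs. \emph{Combin. Probab. Comput.} 1, 1--11.

\bibitem[Benjamini and Kozma(2005)]{BK}
Benjamini, I. and Kozma, G. (2005). A resistance bound via an isoperimetric inequality. \emph{Combinatorica} 25, 645--650.

\bibitem[Calder and Ettehad(2022)]{CE}
Calder, J. and Ettehad, M. (2022). Hamilton--Jacobi equations on graphs with applications to semi-supervised learning and data depth. \emph{J. Mach. Learn. Res.} 23.

\bibitem[Chen et al.(2022)]{CGZ}
Chen, P., Gao, C. and Zhang, A. Y. (2022). Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. \emph{Ann. Statist.} 50, 1618--1652.

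\bibitem[Chen(2023)]{Chen}
Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

\bibitem[Han et al.(2026)]{HLX}
Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Han et al.(2023)]{HXC}
Han, R., Xu, Y. and Chen, K. (2023). A general pairwise comparison model for extremely sparse networks. \emph{J. Amer. Statist. Assoc.} 118, 2422--2432. arXiv:2002.08853.

\bibitem[Han et al.(2020)]{HYTC}
Han, R., Ye, R., Tan, C. and Chen, K. (2020). Asymptotic theory of sparse Bradley--Terry model. \emph{Ann. Appl. Probab.} 30, 2491--2515.

\bibitem[Hendrickx et al.(2019)]{HOS}
Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.

\bibitem[Leighton and Rao(1999)]{LR}
Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 787--832.

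\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Li et al.(2022)]{LSR}
Li, W., Shrotriya, S. and Rinaldo, A. (2022). $\ell_\infty$-bounds of the MLE in the BTL model under general comparison graphs. \emph{Proc. UAI}. arXiv:2110.10825.

\bibitem[Lyons and Peres(2016)]{LP}
Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem[Miller et al.(2013)]{MPX}
Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. \emph{Proc. SPAA}, 196--203.

\bibitem[Neyman and Scott(1948)]{NS}
Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

\bibitem[Shah et al.(2016)]{Shah}
Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{J. Mach. Learn. Res.} 17.

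\bibitem[Simons and Yao(1999)]{SY}
Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Ann. Statist.} 27, 1041--1060.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Yang and Ma(2026)]{YM}
Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

\end{thebibliography}
\end{document}
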